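# An Elementary Proof of Correctness for the Disconnected Negative Control Validation Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative controls can correct for unmeasured confounding, provided that the variables chosen for this role are valid. Kummerfeld, Lim and Shi showed that, in linear models with one unmeasured confounder, six vanishing tetrads decide whether three candidates form a disconnected negative control triplet. Their argument rests on the extended trek separation theorems. We prove the same theorem, under the same assumptions, from the bilinearity of covariance. For a valid triplet, the relevant covariances factor through the confounder. For an invalid triplet, a shortest offending trek gives a model in which one of the tested $2\times2$ matrices is the identity. The same two steps also cover nonlinear Bayesian networks with a binary confounder.

## 1 Introduction

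Observational studies seldom record every common cause of a treatment and an outcome. Negative controls (NCs) are measured variables that carry information about the missing causes. They can be used to detect confounding bias (Lipsitch et al. 2010) and, in pairs, to remove it (Kuroki & Pearl 2014, Miao et al. 2018).

The difficulty is to know which variables qualify. Kummerfeld, Lim & Shi (2022), henceforth KLS, proposed a test that validates candidates three at a time, and built their DANCE algorithm on it. The test is related to the search for pure triples in factor models (Kummerfeld & Ramsey 2016), and Xie et al. (2024) have since used rank constraints to select proxies for several confounders. The main theorem of KLS says that the test accepts exactly the disconnected negative control triplets (DNCTs).

The only earlier proof we know is that of KLS. It combines a case analysis of separating sets with two theorems of Spirtes (2013). Those extend the trek separation theorem of Sullivant et al. (2010), which is proved with the Cauchy–Binet formula, the Gessel–Viennot–Lindström lemma and Menger's theorem. One could instead quote the tetrad representation theorem (Spirtes et al. 2000) or the trek system criterion (Sullivant et al. 2010, Proposition 3.4). Either choice would still leave the work to a general theorem on vanishing determinants.

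In this paper we dispense with all of these results. First, we write the test as an equality among three products of covariances. Second, we verify that equality for a DNCT by the classical one-factor calculation, which goes back to Spearman (1904). Third, for any other triplet, we refute it by setting most edge coefficients to zero. Passing to a sparse subgraph in this way is a standard device, used for d-separation by Geiger et al. (1990) and Meek (1995) and for determinants by Sullivant et al. (2010). Our contribution is to notice that, in this problem, a shortest trek selects a subgraph on which the tested matrix is diagonal, so that no theory of determinants is needed.

Section 2 fixes notation, and Section 3 states the theorem and explains why it holds. Section 4 treats a binary confounder, and Section 5 discusses limitations. The complete proofs are in the appendices and invoke none of the cited results.

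## 2 Background

### 2.1 Structural Models

Let $\mathcal G$ be a finite directed acyclic graph whose vertices are random variables. An *ancestor* of $V$ is a vertex with a directed path to $V$, and we count $V$ as its own ancestor. A *trek* is a path on distinct vertices with no segment of the form $\to V\leftarrow$. Equivalently, it consists of two directed paths that start at a common *root* and share no other vertex. One of the two paths may have length zero.

A *linear model* on $\mathcal G$ satisfies, after centering,
$$
V=\sum_{P\in \mathrm{parents}(V)}\beta_{PV}\,P+\epsilon_V
$$
for each vertex $V$, where the noise terms are uncorrelated and have finite variances. This includes the Gaussian structural equation models of KLS. It also includes Bayesian networks whose conditional means are linear in the parents, because each residual then has mean zero given all earlier variables.

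### 2.2 Vanishing Tetrads

Write $\sigma_{AB}=\mathrm{cov}(A,B)$. For four distinct variables, a *tetrad* is the determinant of the subcovariance matrix
$$
\Sigma_{\{A,B\},\{C,D\}}=\begin{pmatrix}\sigma_{AC}&\sigma_{AD}\\ \sigma_{BC}&\sigma_{BD}\end{pmatrix}.
$$
The graph $\mathcal G$ *implies* that a tetrad vanishes if the tetrad is zero in every linear model on $\mathcal G$. A single model with a nonzero value therefore shows that the vanishing is not implied.

## 3 The Validation of Negative Controls

### 3.1 Definitions and Assumptions

The setting is that of KLS.

**Definition 1.** A *simple NC model* has one unmeasured variable $U$, which is a parent of every measured variable. The measured variables are a treatment $T$, an outcome $O$, and the *candidate NCs*. The edge $T\to O$ and edges among the candidates are permitted, but no edge joins a candidate to $T$ or $O$.

**Definition 2.** Three candidates form a *DNCT* if no two of them are joined by a trek that avoids $U$.

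**Assumption 1.** The data come from a simple NC model, with graph $\mathcal G$, that has at least three candidates.

**Assumption 2** (tetrad faithfulness). Any tetrad that is zero in the data distribution is implied to vanish by $\mathcal G$.

**Assumption 3.** The model is linear and acyclic.

Note that acyclicity leaves $U$ with no parents.

### 3.2 The DNCT Validation Test

Given candidates $X,Y,Z$, the test returns TRUE if the six matrices
$$
\Sigma_{\{X,Y\},\{Z,W\}},\qquad \Sigma_{\{X,Z\},\{Y,W\}},\qquad \Sigma_{\{Z,Y\},\{X,W\}},\qquad W\in\{T,O\},
$$
all have determinant zero. Otherwise it returns FALSE. Written out, the condition is
$$
\sigma_{XY}\,\sigma_{ZW}=\sigma_{XZ}\,\sigma_{YW}=\sigma_{YZ}\,\sigma_{XW}\qquad\text{for }W\in\{T,O\},\tag{1}
$$
which is symmetric in $X,Y,Z$. As in the proof of KLS, correctness refers to the large sample limit, in which each tetrad test reports whether the population determinant is zero.

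### 3.3 Correctness of the DNCT Validation Test

**Theorem 1** (KLS, Theorem 1). *Under Assumptions 1–3, the test returns TRUE on three candidate NCs if and only if they form a DNCT.*

We give the reason here and the proof in Appendix A. The members of a DNCT share no source of variation other than $U$, either with one another or with $W$. Each product in (1) is then built from the same four loadings on $U$.

In any other triplet, a shortest offending trek joins two members, say $X$ and $Y$, and misses the third. It is therefore disjoint from $Z\leftarrow U\to T$. If we keep only these two treks, the first product in (1) for $W=T$ is positive and the other two are zero.

## 4 Validation with a Binary Confounder

KLS report good performance in simulations with binary variables, and remark that their proof does not cover this case. The present argument does, because every function of a binary variable is affine.

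**Theorem 2.** *Let the simple NC model be a Bayesian network in which $U\in\{0,1\}$ and each measured variable has a finite state space of at least two real numbers. Suppose that any tetrad that is zero in the data distribution is zero for all conditional probability tables on $\mathcal G$. Then the test returns TRUE on three candidate NCs if and only if they form a DNCT.*

The proof is in Appendix B. The factorization of covariances through a binary variable is known. Danks & Glymour (2001) use it to state, with proof sketches, a general tetrad representation theorem for networks in which all variables are binary; see also Wang (2020).

## 5 Discussion

The correctness of the DNCT test comes down to one factorization and one example. The proof is short because $U$ is a parent of every measured variable, so the second trek $Z\leftarrow U\to T$ is always available. It does not replace trek separation for general graphs, and it says nothing about error rates in finite samples.

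For a continuous confounder, the linearity in Assumption 3 must include the edges out of $U$, as it does in the structural equations of KLS. To see this, let $U$ be standard normal, let $X$ and $Y$ each equal $U$ plus independent noise, and let $Z$ and $T$ each equal $U^2$ plus independent noise. Then $\{X,Y,Z\}$ is a DNCT, but $\sigma_{XY}\sigma_{ZT}=2$ while $\sigma_{YZ}\sigma_{XT}=0$.

## Appendix A. Two Lemmas and the Proof of Theorem 1

**Lemma 1.** *Under Assumptions 1 and 3, every DNCT $\{X,Y,Z\}$ satisfies (1).*

*Proof.* By successive substitution in the structural equations, each measured variable has the form
$$
V=a_VU+R_V,
$$
where $a_V$ is a constant and $R_V$ is a linear combination of the noise terms of the measured ancestors of $V$.

Fix $W\in\{T,O\}$. No two of $X,Y,Z,W$ have a measured ancestor in common. Indeed, the measured ancestors of $W$ lie in $\{T,O\}$, while those of a candidate are candidates. If two members of the triplet had common measured ancestors, take the last one in a topological order. Directed paths from it to the two members could not meet again, so they would form a trek avoiding $U$.

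Hence $U,R_X,R_Y,R_Z,R_W$ are uncorrelated, and
$$
\sigma_{VV'}=a_Va_{V'}\,\mathrm{var}(U)\qquad\text{for distinct }V,V'\in\{X,Y,Z,W\}.\tag{2}
$$
All three products in (1) therefore equal $a_Xa_Ya_Za_W\,\mathrm{var}(U)^2$. ∎

**Lemma 2.** *Under Assumption 1, any three candidates that are not a DNCT violate (1) in some linear model on $\mathcal G$.*

*Proof.* Among all treks that avoid $U$ and join two of the three candidates, let $\pi$ be a shortest one. Call its endpoints $X$ and $Y$, its root $C$, and the third candidate $Z$. The trek does not contain $Z$, since its segment from $X$ to $Z$ would be a shorter such trek. It does not contain $T$, since every path from a candidate to $T$ passes through $U$.

Put coefficient $1$ on the edges of $\pi$ and on $U\to Z$ and $U\to T$. Put coefficient $0$ on all other edges, and take independent standard normal noise terms. Then $Z=U+\epsilon_Z$ and $T=U+\epsilon_T$. Each of $X$ and $Y$ is the sum of the noise terms on its own branch of $\pi$, and the two branches share only $C$. Thus
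$$
\Sigma_{\{X,Z\},\{Y,T\}}=\begin{pmatrix}\sigma_{XY}&\sigma_{XT}\\ \sigma_{ZY}&\sigma_{ZT}\end{pmatrix}=\begin{pmatrix}1&0\\0&1\end{pmatrix},
$$
and (1) fails. ∎

*Proof of Theorem 1.* A DNCT passes the test by Lemma 1. For any other triplet, Lemma 2 gives one of the six tetrads that $\mathcal G$ does not imply to vanish. By Assumption 2 that tetrad is nonzero in the data distribution, so the test returns FALSE. ∎

**Remark.** It does not matter whether models on $\mathcal G$ are allowed to have zero coefficients. The determinant is a polynomial in the coefficients, so it stays nonzero when the zeros in Lemma 2 are replaced by sufficiently small nonzero numbers. The choice of noise is also immaterial: any positive variances give the determinant $\mathrm{var}(\epsilon_C)\,\mathrm{var}(U)>0$.

## Appendix B. Proof of Theorem 2

Let $\{X,Y,Z\}$ be a DNCT, let $W\in\{T,O\}$, and let $V,V'$ be two of these four variables. As in Lemma 1, their sets of measured ancestors are disjoint. Given $U$, the joint mass function of these two sets is the product of their conditional probability tables, and so splits into one factor for each set. Hence $V$ and $V'$ are independent given $U$. Since $U$ is binary, $E[V\mid U]=c_V+a_VU$ for some constants $c_V$ and $a_V$. The law of total covariance now gives (2), and (1) follows.

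For any other triplet, choose $\pi$ and label the variables as in Lemma 2. Retain the edges of $\pi$ together with $U\to Z$ and $U\to T$, so that each variable has at most one retained parent. Fix two states of every variable, and call the smaller *low* and the larger *high*. Let a variable with a retained parent be high when that parent is high, and low otherwise. Let all remaining variables be low or high by independent fair coin tosses.

Then $X$ and $Y$ copy $C$, while $Z$ and $T$ copy $U$, and $C$ is independent of $U$. So $\Sigma_{\{X,Z\},\{Y,T\}}$ is diagonal with positive diagonal entries. Its determinant is nonzero for these tables and, by continuity, for nearby strictly positive tables. By the faithfulness hypothesis it is nonzero in the data distribution, and the test returns FALSE. ∎
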